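# Exact Minimax Rates for Pairwise Alignment of Noisy Piecewise Monotone Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Registration separates phase from amplitude in functional data, and in practice it must work on noisy samples. We determine how accurately this can be done for two curves $g\circ\gamma_0$ and $g$, each observed at $n$ equispaced points with Gaussian noise of fixed variance. The template $g$ is unknown, bounded and continuous, with a bounded number of monotone pieces. The centered log-ratio (CLR) transform of $\gamma_0$ lies in a Sobolev ball. For a second-order ball, the minimax squared alignment error has exact order $n^{-16/21}$. Hölder smoothness of order $s$ in the template does not improve this rate for $s\le 7/9$, and gives the exponent $(18s+2)/(18s+7)$ for $7/9\le s\le14/9$ and $6/7$ beyond. One estimator, which uses the noise level and the bounds defining the classes but not $s$, attains all these rates. A simpler multiscale estimator uses none of this information and loses only a logarithmic factor. It is consistent in the Sobolev norm when the pieces of $g$ are strictly monotone. At every point it matches, up to constants and a factor $\log^4 n$ in sample size, the two-point lower bound for a known template: a polygonal approximation of $g$ in general, and $g$ itself when $g$ is analytic. The results extend to every integer Sobolev order.

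## 1. Introduction

Curves that record the same process often differ in timing, and estimating the time warping between them is a basic step in functional data analysis. Penalized least squares (Ramsay and Li, 1998) and the square-root velocity framework (Srivastava et al., 2011) are the standard approaches. The second requires derivatives of the data, so noisy curves are usually smoothed first.

Wu (2026) proposed to avoid both differentiation and presmoothing. That framework represents a warp by its CLR transform (Ma, Zhou and Wu, 2024) and controls it with a second-order Sobolev norm. The signals need only be *reasonable*, meaning continuous with finitely many strictly monotone pieces. Robustness to additive noise is the motivation, but the consistency theory is noise-free. It is therefore natural to ask how well reasonable signals can be aligned from noisy samples, and by what method.

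Existing statistical theory addresses other settings. For shifts and other parametric deformations there are root-$n$ estimators (Härdle and Marron, 1990), minimax tests (Collier, 2012) and minimax template estimators (Bigot and Gendre, 2013). Arias-Castro and Zheng (2020) treat shifts of a known, possibly discontinuous template. For nonparametric warps, Wang and Gasser (1997) prove consistency and asymptotic normality after kernel smoothing, and Bhaumik, Srivastava and Sengupta (2015) prove consistency of a kernel matching criterion. Chakraborty and Panaretos (2021) study identifiability and estimation through local variation. We know of no earlier minimax rate for nonparametric alignment over piecewise monotone templates.

This paper makes two contributions.

1. *Exact minimax rates.* We find the minimax alignment error, with no logarithmic gap, for bounded piecewise monotone templates of any Hölder smoothness and warps in a CLR Sobolev ball (Theorem 3). For Wu's norm and no smoothness the rate is $n^{-16/21}$. This is polynomially faster than the rate $n^{-2/3}$ at which the template itself can be estimated. The exponent has two phase transitions.

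2. *Phase recovery, signal by signal.* We minimize the Sobolev norm over a multiscale confidence set, with no bandwidth or penalty weight to select. This estimator is consistent in the Sobolev norm for every reasonable signal at any fixed noise level (Theorem 1). Its pointwise error is bounded by a known-template benchmark (Theorem 2). Given a bound on the Sobolev norm, the same holds for the width of a confidence band.

Minimizing a norm under multiscale constraints goes back to Nemirovski (1985); see also Davies, Kovac and Meise (2009). Bands that adapt under shape constraints were developed by Dümbgen (2003). Our pointwise benchmark follows Donoho and Liu (1991) and Cai, Low and Xia (2013). The new ingredient is a counting principle for data-selected test functions (Proposition 2).

Section 2 defines the spaces and the model. Section 3 introduces the estimator and studies phase recovery. Section 4 gives the minimax rates, and Section 5 concludes. Proofs are in the Appendices.

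## 2. Warping Spaces, Signal Classes and the Noise Model

### 2.1 Review: The CLR Sobolev Space

A warp is an increasing diffeomorphism $\gamma$ of $[0,1]$, and its CLR transform is $\Phi(\gamma)=\log\gamma'-\int_0^1\log\gamma'$. Fix an integer $\beta\ge2$ and put

$$
\|\psi\|_{\mathbb H}^2=\sum_{j=1}^{\beta-1}\|\psi^{(j)}\|_2^2,\qquad \Gamma(R)=\{\gamma:\|\Phi(\gamma)\|_{\mathbb H}\le R\},\qquad p=\frac{\beta}{2\beta+1}\in\Big[\frac25,\frac12\Big).
$$

The case $\beta=3$ is the space of Wu (2026), and $\beta=2$ corresponds to the penalty of Ramsay and Li (1998). On $\Gamma(R)$ we have $e^{-R}\le\gamma'\le e^R$. By the chain rule, these warps, their inverses, and compositions of a fixed number of them are uniformly bounded in $W^{\beta,2}$.

### 2.2 Signals, Observations and Loss

**Definition 1 (Signal Classes).** Let $\mathcal G_0$ consist of the continuous functions $g$ with $|g|\le B$ for which $[0,1]$ splits into at most $M$ intervals, called *pieces*, on each of which $g$ is monotone. For $s>0$, let $\mathcal G_s$ be the subset with $s$-Hölder norm at most $B$. For integer $s$ this norm measures the Lipschitz constant of $g^{(s-1)}$.

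Every reasonable signal lies in $\mathcal G_0$ for some $M$ and $B$. For unknown $g\in\mathcal G_0$ and $\gamma_0\in\Gamma(R)$, we observe

$$
X_i=g(\gamma_0(i/n))+\sigma\xi_i,\qquad Y_i=g(i/n)+\sigma\zeta_i,\qquad i=1,\dots,n,\tag{1}
$$

where $\sigma>0$ and all $\xi_i,\zeta_i$ are independent standard normal variables. The *alignment error* is the standard mismatch between the noise-free curves:

$$
\mathcal L(\gamma)=\int_0^1\big(g(\gamma_0(t))-g(\gamma(t))\big)^2dt .
$$

It is meaningful even where $g$ is flat and $\gamma_0$ is not identified.

Unless stated otherwise, constants $c,C$ depend only on $\beta,\sigma,R,M,B$ and $s$. The sample size $n$ is even and exceeds a threshold depending on the same quantities. We set

$$
\varepsilon=n^{-1/2},\qquad \tau=\varepsilon(\log n)^{3/4},\qquad\lambda=\varepsilon\log n .
$$

### 2.3 The Resolution Cells of a Signal

For an interval $J$, let $aJ$ be the concentric interval $a$ times as long. For a dyadic number $\ell=2^{-j}$, a *pair of scale* $\ell$ is an interval $Q=[(k-1)\ell,(k+1)\ell]\subset[0,1]$ with $k$ an integer. Writing $Q^-$ and $Q^+$ for its halves, put

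$$
D_Q(h)=\ell^{-1/2}\Big(\int_{Q^+}h-\int_{Q^-}h\Big),\qquad \Lambda_Q(x)=\Big(1-\frac{|x-k\ell|}{2\ell}\Big)_+ .
$$

**Definition 2 (Cells).** A pair $Q$ is *significant* if $|D_Q(g)|\ge3\lambda$. The *cells* of $g$ are the maximal dyadic intervals $P\subset[0,1]$ such that $5P$ contains no significant pair. The *polygon* $g_n$ equals the mean $g_P$ of $g$ over $P$ at the center of each cell $P$. It is linear between consecutive centers and constant on the two outer half-cells.

The cells partition $[0,1]$, and they are short where $g$ changes quickly. They are used only in the analysis.

## 3. Multiscale Sobolev Alignment Framework

### 3.1 The Confidence Set and the Estimator

Let $X$ be the step function equal to $X_i$ on $((i-1)/n,i/n]$. Let $Y^{\rm o}$ and $Y^{\rm e}$ equal $Y_{2j-1}$ and $Y_{2j}$, respectively, on $((2j-2)/n,2j/n]$. Define

$$
T(\gamma,\varphi)=\int_0^1(X\circ\gamma^{-1}-Y^{\rm e})\,\varphi .
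$$

A pair of scale at least $1/n$ is *selected* if $|D_Q(Y^{\rm o})|\ge2\lambda$. For an interval $J\subset[0,1]$, let $\varphi_{\ell,J}$ be the sum of $\Lambda_Q$ over the selected pairs of scale $\ell$ with $3Q\subset J$. Set

$$
\mathcal C_n=\big\{\gamma:\ |T(\gamma,\varphi)|\le\tau\|\varphi\|_2\ \text{ for all }\varphi=\mathbf 1_J\text{ and all }\varphi=\varphi_{\ell,J}\big\},\qquad
\hat\gamma\in\arg\min_{\gamma\in\mathcal C_n}\|\Phi(\gamma)\|_{\mathbb H}.
$$

If no warp of finite norm is feasible, we take the identity. Otherwise a measurable minimizer exists, because each $\Gamma(R)$ is compact in $C^1$ and the constraints are closed. The estimator does not use $\sigma,R,M,B$ or $s$.

**Proposition 1 (Coverage).** *In model (1), there is an event $\Omega_n$ of probability at least $1-1/n$ on which $\gamma_0\in\mathcal C_n$. On this event $\|\Phi(\hat\gamma)\|_{\mathbb H}\le\|\Phi(\gamma_0)\|_{\mathbb H}$, so $\hat\gamma\in\mathcal C_n\cap\Gamma(R)$.*

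### 3.2 A Counting Principle

For $\gamma\in\Gamma(R)$, write

$$
\kappa=\gamma_0\circ\gamma^{-1},\qquad u=\kappa-\mathrm{id},\qquad q=g\circ\kappa-g,\qquad m_P=\sup_P|u| .
$$

A change of variables gives $\|\gamma-\gamma_0\|_2\le C\|u\|_2$ and $\mathcal L(\gamma)\le C\|q\|_2^2$. For dyadic $\eta\le 1$, an *$\eta$-interval* is a component of $\{\eta/2<|u|<4\eta\}$ that meets $\{\eta\le|u|\le2\eta\}$. A cell has *level* $\eta$ if $\eta<m_P\le2\eta$.

**Proposition 2 (Counting Principle).** *On the event $\Omega_n$ constructed in Appendix A.1, every $\gamma\in\mathcal C_n\cap\Gamma(R)$ has the following properties.*

*(a) Every cell satisfies $m_P\le C|P|$.*

*(b) Each $\eta$-interval meets at most $C\ell^2/\eta^2$ cells of length $\ell$.*

*(c) At most $C\ell^2\eta^{-1/p}$ cells have length $\ell$ and level $\eta$. Hence any family $\mathcal A$ of cells of length $\ell$ satisfies*

$$
\sum_{P\in\mathcal A}m_P^a\le C|\mathcal A|^{1-ap}\ell^{2ap}\le C\ell^{3ap-1},\qquad 1\le a\le2.\tag{2}
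$$

Part (b) says that a cell of length $\ell$ acts as a landmark located with standard error $\ell$, and that $N$ such landmarks give precision $\ell/\sqrt N$. Where $g$ is smooth with nonzero slope, $\ell^{-3}\asymp g'^2/\lambda^2$. The cell lengths thus provide a substitute for the Fisher information density that needs no derivative.

### 3.3 Phase Recovery Under Additive Noise

**Theorem 1 (Consistency Under Noise).** *On $\Omega_n$, we have $\|\hat\gamma-\gamma_0\|_2\le C\max_P|P|^{3p}$. Moreover:*

*(a) If $g$ is a fixed reasonable signal and $\gamma_0$ is fixed, then $\|\Phi(\hat\gamma)-\Phi(\gamma_0)\|_{\mathbb H}\to0$ in probability.*

*(b) If $|g(x)-g(y)|\ge b|x-y|$ for all $x,y$ and some $b>0$, then $\|\hat\gamma-\gamma_0\|_2^2\le C_b(\log^2n/n)^{2p}$ on $\Omega_n$.*

Part (b) assumes no modulus of continuity for $g$. Even so, its rate is, up to the logarithm, the minimax rate for the known template $g(x)=x$.

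For a template $h$, define the local modulus

$$
\omega_h(t)=\sup\big\{|\gamma(t)-\gamma_0(t)|:\ \gamma\in\Gamma(2R),\ \|h\circ\gamma-h\circ\gamma_0\|_2^2\le n^{-1}\log^4n\big\}.
$$

**Theorem 2 (Pointwise Oracle Bound).** *Let $g\in\mathcal G_0$ and $\gamma_0\in\Gamma(R)$.*

*(a) On $\Omega_n$, every $\gamma\in\mathcal C_n\cap\Gamma(R)$, and in particular $\hat\gamma$, satisfies $|\gamma(t)-\gamma_0(t)|\le C\omega_{g_n}(t)$ for all $t$.*

*(b) Suppose $g\in C^1$ and $|g'(x)|$ is bounded above and below by positive multiples of a finite product $\prod_i|x-x_i|^{a_i}$ with $a_i\ge0$. This covers every nonconstant function analytic on $[0,1]$. Then (a) holds with $\omega_g$ in place of $\omega_{g_n}$, and with $C$ depending on $g$.*

*(c) Consider model (1) with a known template $h\in\mathcal G_0$, such as $g_n$ or $g$, and with sample size $\lfloor n/\log^4n\rfloor$. For each $t$ there is $\gamma_1\in\Gamma(2R)$ such that every estimator errs at $t$ by at least $\omega_h(t)/4$, with probability at least $c$, under $\gamma_0$ or under $\gamma_1$.*

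If $R$ is known, the pointwise envelope of $\mathcal C_n\cap\Gamma(R)$ is therefore a confidence band with coverage at least $1-1/n$, uniformly over $\mathcal G_0\times\Gamma(R)$. On $\Omega_n$ its width at $t$ is $O(\omega_{g_n}(t))$.

## 4. Minimax Rates and Comparative Results

### 4.1 The Exact Rate

Put $s_-=\frac{2\beta+1}{3\beta}$ and $s_+=\frac{(2\beta+1)(\beta+1)}{6\beta}$, so that $s_-<1<s_+$. Let $\bar s$ be the point of $[s_-,s_+]$ nearest to $s$, and define

$$
r=r(s)=1-\frac{\beta+2}{6\beta\bar s+2\beta+1}=1-\frac{2-3p}{1+6p\bar s}.
$$

Thus $r=\frac13+p$ for $s\le s_-$, and $r=2p$ for $s\ge s_+$.

**Theorem 3 (Minimax Alignment Rate).** *In model (1), for every integer $\beta\ge2$, every $s\ge0$ and $M\ge1$, and all $\sigma,R,B>0$,*

$$
c\,n^{-r(s)}\le\inf_{\check\gamma}\ \sup_{g\in\mathcal G_s,\ \gamma_0\in\Gamma(R)}\mathbb E\,\mathcal L(\check\gamma)\le C\,n^{-r(s)},
$$

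*where the infimum is over all estimators. The lower bound holds already for the strictly increasing $C^\infty$ members of $\mathcal G_s$. The upper bound is attained by the estimator $\tilde\gamma$ of Section 4.2, which does not depend on $s$. The estimator $\hat\gamma$ has maximal risk at most $C(\log^2n/n)^{r(s)}$.*

**Table 1.** Minimax exponents for the second-order CLR norm ($\beta=3$).

| Template smoothness | $0\le s\le\frac79$ | $\frac79\le s\le\frac{14}9$ | $s\ge\frac{14}9$ |
|---|---|---|---|
| Exponent $r(s)$ | $\frac{16}{21}$ | $\frac{18s+2}{18s+7}$ | $\frac67$ |

The exponent $\frac{16}{21}=\frac13+\frac37$ has a simple origin. A staircase with $n^{1/3}$ steps at unknown positions is no more informative about the warp than a straight line, so phase errors of size $n^{-3/7}$ cannot be avoided. Steps of height $n^{-1/3}$ turn such errors into an alignment error of $n^{-1/3}n^{-3/7}$.

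For Lipschitz templates the rate is $n^{-4/5}$. It lies strictly between two classical rates. Estimating the template costs $n^{-2/3}$, while aligning to a known Lipschitz template costs $n^{-6/7}$ by the usual entropy bound for least squares. So the noise in the second curve has a polynomial price, although a smaller one than denoising that curve.

### 4.2 Removing the Logarithm

For dyadic $\eta\in[1/n,1]$, put

$$
H_\eta=\eta^{-1/\beta},\qquad \ell_\eta=\eta^{1/(3p)},\qquad\alpha_\eta=\min(1,\ell_\eta\varepsilon^{-2/3}),\qquad y_\eta=\varepsilon\alpha_\eta^{-1/10}.
$$

Let $d_\eta$ be the largest dyadic number not exceeding $\alpha_\eta\ell_\eta$. Call $\eta$ *admissible* if $H_\eta\ge\log n$ and $d_\eta\ge6\eta$.

A bounded subset of $W^{k,2}[0,1]$, $k\ge1$, has sup-norm metric entropy $O(\delta^{-1/k})$ at radius $\delta$ (Birman and Solomyak, 1967). Hence $\{\gamma_1\circ\gamma_2^{-1}-\mathrm{id}:\gamma_1,\gamma_2\in\Gamma(R)\}$ contains an $\eta/8$-net $V_\eta$ with $\log|V_\eta|\le CH_\eta$.

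For $v\in V_\eta$ and an interval $J\subset[0,1]$, let $A(v,J)$ be the set of pairs of scale $d_\eta$ with $3Q\subset J$ and $\eta/4\le|v|\le5\eta$ on $3Q$. Put $b_Q=(|D_Q(Y^{\rm o})|-y_\eta)_+$. For all admissible $\eta$ and all $v$ and $J$, impose

$$
\Big|T\Big(\gamma,\sum_{Q\in A(v,J)}\operatorname{sign}(v|_Q)\,b_Q\Lambda_Q\Big)\Big|\le C_1\varepsilon\Big(H_\eta d_\eta\sum_{Q\in A(v,J)}b_Q^2\Big)^{1/2},\tag{3}
$$

where $C_1=C_1(\beta,\sigma,R,M,B)$ is sufficiently large. The estimator $\tilde\gamma$ is a minimum-norm member of $\mathcal C_n\cap\Gamma(R)$ satisfying (3), or the identity if there is none.

## 5. Discussion

Piecewise monotonicity entered the framework of Wu (2026) as an identifiability condition. Our results show that it is also enough for a quantitative theory under noise. It gives consistency in the Sobolev norm, confidence bands that adapt to the signal, and an exact minimax rate. None of these requires a derivative of the template.

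The theory has three limitations. It assumes pure warping, with no amplitude difference between the curves. It concerns exact solutions of nonconvex problems with thresholds calibrated for large $n$, and we give no efficient algorithm. Finally, Theorem 2 loses a logarithmic factor, and for general signals its benchmark is the polygon $g_n$ rather than $g$. Amplitude variation, computation and the alignment of many curves are natural next problems.

# Appendices

## Appendix A. Preliminary Results

### A.1 Proof of Proposition 1

Let $\|e\|_*=\sup_J|J|^{-1/2}|\int_Je|$, the supremum being over intervals. Suppose that $\kappa$ is a warp whose derivative is bounded above and below and has bounded variation. Writing $\int_Je\circ\kappa=\int_{\kappa(J)}e\,(\kappa^{-1})'$ and integrating by parts gives

$$
\|e\circ\kappa\|_*\le C\|e\|_* .\tag{4}
$$

Each of $X,Y^{\rm o},Y^{\rm e}$ is a sampled signal plus a noise step function. The signals have total variation at most $2MB$. So the sampling error is at most $2B$ pointwise and $C/n$ in $L^1$, and hence at most $C\varepsilon$ in $\|\cdot\|_*$.

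A Gaussian union bound over the $O(n^2)$ grid intervals bounds the noise by $C\varepsilon\sqrt{\log n}$ in $\|\cdot\|_*$, since a general interval adds only two fractions of a step. By (4), with probability at least $1-1/(2n)$,

$$
\|X\circ\gamma_0^{-1}-g\|_*,\quad\|Y^{\rm o}-g\|_*,\quad\|Y^{\rm e}-g\|_*\ \le\ \tau/2 .\tag{5}
$$

Then $\gamma_0$ satisfies all the indicator constraints.

Now condition on $Y^{\rm o}$. There are $O(n^2)$ distinct nonzero functions $\varphi_{\ell,J}$, and each has $0\le\varphi\le2$ and $\|\varphi\|_2\ge\varepsilon$. So $T(\gamma_0,\varphi)$ is Gaussian, with mean and standard deviation at most $C\varepsilon\|\varphi\|_2$ in absolute value. All these constraints therefore hold with probability at least $1-1/(2n)$. Let $\Omega_n$ be the event that they and (5) hold. ∎

On $\Omega_n$, every significant pair is selected, and every selected pair has $|D_Q(g)|\ge\lambda$.

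### A.2 Geometry of the Cells

By maximality, for every cell $P\ne[0,1]$ the interval $11P$ contains a significant pair, of scale at most $4|P|$. Call such a pair a *witness* for $P$.

**Lemma 1 (Cells).** *Let $P$ be a cell of length $\ell$, and let $N_\ell$ be the number of cells of that length.*

*(a) We have $N_\ell\le\min(1/\ell,C\sqrt\ell/\lambda)$. If $g\in\mathcal G_s$, $s\ge0$, then $\ell\ge c\lambda^{2/(2\min(s,1)+1)}$.*

*(b) Adjacent cells differ in length by a factor at most 2. Also $g_n\in\mathcal G_0$, and $|g_n'|\le C\lambda\ell^{-3/2}$ on $P$.*

*(c) Every interval $J\subset P$ satisfies $|\int_J(g-g_P)|\le C\lambda\sqrt{|J|}$.*

*(d) If $5P$ lies in one piece, the oscillation of $g$ on $3P$ is at most $12\lambda/\sqrt\ell$.*

*Proof.* (a) The case $\ell=1$ is trivial. Otherwise a witness forces $g$ to oscillate by at least $\lambda/\sqrt\ell$ on $11P$. These intervals have bounded overlap, so comparison with the total variation bounds $N_\ell$. Comparison with the bound $C\ell^{\min(s,1)}$ on the oscillation gives the second claim.

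(b) If $P'$ is adjacent to $P$ and $|P'|\le\ell/4$, the fivefold dilate of the parent of $P'$ lies in $5P$. This contradicts the maximality of $P'$. The means over adjacent cells are therefore linked by at most two nonsignificant pairs of scale comparable to $\ell$, so they differ by at most $C\lambda/\sqrt\ell$. The means are values of $g$ at an increasing sequence of points, so $g_n$ has at most $M$ pieces.

(c) For dyadic $J$, telescoping through its ancestors in $P$ shows that its mean differs from $g_P$ by at most $C\lambda/\sqrt{|J|}$. A general interval is a union of dyadic ones, with at most two of each length.

(d) The oscillation is at most the difference between the means over the two outer fifths of $5P$. Four nonsignificant pairs link these means. ∎

### A.3 Geometry of the Displacement

**Lemma 2 (Level Intervals).** *If an interval $I$ contains the closures of $2\beta$ distinct $\eta$-intervals, then*

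$$
\|u^{(j)}\|_{L^\infty(I)}\le5|I|^{\beta-1-j}\int_I|u^{(\beta)}|,\qquad 0\le j<\beta.\tag{6}
$$

*The total number of $\eta$-intervals is at most $C\eta^{-1/\beta}$.*

*Proof.* An interval on which $u$ is monotone meets at most two $\eta$-intervals. So $u'$ has at least $\beta-1$ zeros in $I$. By Rolle's theorem, each of $u',\dots,u^{(\beta-1)}$ vanishes somewhere in $I$. Successive integration gives (6) for $j\ge1$, and also $\operatorname{osc}_Iu\le|I|^{\beta-1}\int_I|u^{(\beta)}|$.

Since $u(0)=u(1)=0$, the value of $|u|$ at an endpoint of an $\eta$-interval is $\eta/2$ or $4\eta$. Hence $\operatorname{osc}_Iu\ge\eta/2$, and $\sup_I|u|\le2\eta+\operatorname{osc}_Iu\le5\operatorname{osc}_Iu$. This gives the case $j=0$.

In particular, $|I|+\int_I|u^{(\beta)}|\ge(\eta/5)^{1/\beta}$. Summing over consecutive groups of $2\beta$ of the $\eta$-intervals gives the count. ∎

## Appendix B. Proof of Proposition 2

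Write $Z=X\circ\gamma_0^{-1}=g+e$, so that $X\circ\gamma^{-1}=Z\circ\kappa$. Both $\gamma$ and $\gamma_0$ lie in $\mathcal C_n$. So for each test function defining $\mathcal C_n$,

$$
\Big|\int(q+e\circ\kappa-e)\varphi\Big|\le2\tau\|\varphi\|_2 .\tag{7}
$$

Taking indicators and using (4) and (5), we obtain $\|q\|_*\le C\tau$.

*1. Detectable pairs are nearly fixed.* We claim that if $Q$ has scale $\ell$ and $|D_Q(g)|\ge\lambda$, then

$$
\min_Q|u|\le\ell/16.\tag{8}
$$

Suppose not. Orbits of $\kappa$ are monotone, and each step taken from a point of $Q$ exceeds $\ell/16$ and has the same direction. So $\kappa^{32}$ moves $Q$ off itself, and the intervals $\kappa^{32j}(Q)$, $0\le j\le M$, are disjoint. Telescoping and (4) give $\|g\circ\kappa^{32j}-g\|_*\le C\tau=o(\lambda)$.

The means of $g$ on $Q^-$ and $Q^+$ differ by at least $\lambda/\sqrt\ell$. Let $y$ be their midpoint. The corresponding means of $g\circ\kappa^{32j}$ then lie strictly on opposite sides of $y$. Thus $g-y$ takes both signs on each of $M+1$ disjoint intervals, which is impossible with $M$ monotone pieces. This proves (8).

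Since $u$ is Lipschitz, applying (8) to a witness gives (a). For $P=[0,1]$, part (a) is trivial.

*2. The signal in one hat.* Let $Q=[a,b]$ have scale $\ell$, with $3Q$ in one piece. Suppose $\delta\le|u|\le\ell$ on $3Q$, where $0<\delta\le\ell/2$. If $g$ is nondecreasing and $u>0$ there, then $q(x)\ge g(x+\delta)-g(x)\ge0$ on $2Q$. Also $\Lambda_Q\ge1/4$ on $[a-\delta,b]$, and

$$
\int_{a-\delta}^b\big(g(x+\delta)-g(x)\big)dx=\int_b^{b+\delta}g-\int_{a-\delta}^ag\ge\delta\,(g(b)-g(a)).
$$

The other sign cases are symmetric. Hence

$$
\pm\int\Lambda_Q\,q\ge\frac{\delta\,|D_Q(g)|}{4\sqrt\ell},\tag{9}
$$

where $\pm$ is the sign of $u$ times the direction of $g$.

*3. The noise in one hat.* Suppose $3Q\subset[0,1]$ and $|u|\le4\eta\le\ell$ on $3Q$. Let $E$ be the primitive of $e$ that vanishes at the center of $Q$, so that $|E|\le C\tau\sqrt\ell$ on $3Q$. Integration by parts gives

$$
\int\Lambda_Q(e\circ\kappa-e)=-\int\Lambda_Q'\Big(\frac{E\circ\kappa}{\kappa'}-E\Big)+\int\Lambda_Q\frac{u''}{\kappa'^2}\,E\circ\kappa .
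$$

On each half $[a',b']$ of $2Q$, the derivative $\Lambda_Q'$ is the constant $\pm1/(2\ell)$, and

$$
\int_{a'}^{b'}\Big(\frac{E\circ\kappa}{\kappa'}-E\Big)=\int_{a'}^{b'}\Big(\frac1{\kappa'}-\kappa'\Big)E\circ\kappa+\int_{\kappa(a')}^{\kappa(b')}E-\int_{a'}^{b'}E .
$$

We have $|1/\kappa'-\kappa'|\le C|u'|$, and the mean value theorem gives $\sup_{2Q}|u'|\le2\eta/\ell+\int_{2Q}|u''|$. Therefore

$$
\Big|\int\Lambda_Q(e\circ\kappa-e)\Big|\le C\tau\sqrt\ell\,\Big(\frac\eta\ell+\int_{2Q}|u''|\Big).\tag{10}
$$

*4. Counting pairs.* Let $J$ be an $\eta$-interval that contains a significant pair of scale $\ell$. By (8), $\eta\le\ell/8$. Let $J'$ be the intersection of $J$ with one piece, and let $N$ be the number of selected pairs of scale $\ell$ with $3Q\subset J'$.

Apply (7) to $\varphi_{\ell,J'}$, whose norm is at most $2\sqrt{N\ell}$. All the terms in (9), with $\delta=\eta/2$, have the same sign. The intervals $2Q$ have bounded overlap and $\int|u''|\le C$, so (10) yields

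$$
\frac{N\eta\lambda}{8\sqrt\ell}\le4\tau\sqrt{N\ell}+\frac{C\tau N\eta}{\sqrt\ell}+C\tau\sqrt\ell .
$$

Because $\tau=o(\lambda)$, the middle term is absorbed on the left, and we get $N\le\ell^2/\eta^2$. All but $CM$ pairs of scale $\ell$ in $J$ have $3Q$ inside some $J'$. Since $\ell/\eta\ge8$, the interval $J$ contains at most $C\ell^2/\eta^2$ significant pairs of scale $\ell$.

*5. Counting cells.* If $J$ meets a cell of length $\ell$, then $\eta\le C\ell$ by (a). All but boundedly many such cells have $11P\subset J$, and a given pair is a witness for boundedly many of them. Summing Step 4 over the scales up to $4\ell$ proves (b).

A cell of level $\eta$ meets an $\eta$-interval, and $2+1/\beta=1/p$. So Lemma 2 gives the count in (c). Finally, since $a<1/p$,

$$
\sum_\eta(2\eta)^a\min\big(|\mathcal A|,C\ell^2\eta^{-1/p}\big)\le C|\mathcal A|^{1-ap}\ell^{2ap}.
$$

Together with $|\mathcal A|\le1/\ell$, this proves (2). ∎

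## Appendix C. Proofs on Phase Recovery

### C.1 Proof of Theorem 1

By (2) with $a=2$, we have $\|u\|_2^2\le\sum_P|P|m_P^2\le C\max_P|P|^{6p}$.

In case (b), each cell is itself a nonsignificant pair. So $b(|P|/2)^{3/2}\le3\lambda$, and the rate follows.

In case (a), every dyadic interval contains a pair with $D_Q(g)\ne0$, which is significant for large $n$. Hence $\max_P|P|\to0$. We conclude by the weak compactness argument used by Wu (2026).

Take any sequence with $\|\Phi(\gamma_k)\|_{\mathbb H}\le\|\Phi(\gamma_0)\|_{\mathbb H}$ and $\|\gamma_k-\gamma_0\|_2\to0$. By compact embedding in $C[0,1]$, every weak limit point of $\Phi(\gamma_k)$ equals $\Phi(\gamma_0)$. Weak convergence and the norm inequality imply strong convergence. Since this holds for every such sequence and $\mathbb P(\Omega_n)\to1$, the claim follows. ∎

### C.2 Proof of Theorem 2

*1. Localization.* Fix $t$ and put $x_0=\gamma_0(t)$. Then $|\gamma(t)-\gamma_0(t)|=|\kappa^{-1}(x_0)-x_0|\le C|u(x_0)|$.

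Let $x_+>x_0$ be the first point such that $[x_0,x_+]$ contains the closures of $2\beta$ distinct $\eta$-intervals for some one $\eta\ge1/n$. On $[x_0,x_+]$, let $\chi$ be a rescaled copy of a fixed smooth function that decreases from 1 to 0 and is constant near both ends. Put $\chi=0$ beyond $x_+$. If there is no such point, put $x_+=1$ and $\chi=1$ on $[x_0,1]$. Define $x_-$ and $\chi$ to the left of $x_0$ in the same way.

Leibniz's rule, (6) and the Cauchy–Schwarz inequality give $\|\chi u\|_{W^{\beta,2}}\le C$. For each $\eta\ge1/n$, the interval $S=[x_-,x_+]$ meets boundedly many $\eta$-intervals.

*2. Information in $S$.* Group the cells by their length and by the dyadic level of $\sup_{P\cap S}|u|$. There are $O(\log n)$ lengths and $O(\log n)$ levels $\eta\ge1/n$. By Proposition 2(b), each group contributes at most $C$ to the sum in (11) below. The remaining cells have supremum at most $2/n$, and by Lemma 1(a) they contribute at most $4n^{-2}\sum_\ell N_\ell\ell^{-2}\le Cn^{-2}\lambda^{-4}\le C$. Hence

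$$
\sum_P|P|^{-2}\sup_{P\cap S}u^2\le C\log^2n.\tag{11}
$$

*3. A competing warp.* Let $h$ be a Lipschitz function with $|h'|\le C\lambda|P|^{-3/2}$ on each cell $P$. Put $\gamma_1=(\mathrm{id}+c_0\chi u)\circ\gamma_0$. For a small constant $c_0$ we have $\gamma_1\in\Gamma(2R)$.

By Proposition 2(a) and Lemma 1(b), for small $c_0$ the map $\mathrm{id}+c_0\chi u$ moves each point at most into an adjacent cell. So (11) gives

$$
\|h\circ\gamma_1-h\circ\gamma_0\|_2^2\le Cc_0^2\lambda^2\log^2n\le n^{-1}\log^4n .
$$

Thus $\omega_h(t)\ge c_0|u(x_0)|$. Taking $h=g_n$ proves (a).

Under the hypothesis of (b), each cell $P$ contains a pair of scale at least $c|P|$ at distance at least $c|P|$ from every $x_i$. On that pair, $|g'|\ge c\sup_P|g'|$. The pair is not significant, so $\sup_P|g'|\le C\lambda|P|^{-3/2}$. We may therefore take $h=g$.

*4. The lower bound.* Choose $\gamma_1$ in the set defining $\omega_h(t)$ with $|\gamma_1(t)-\gamma_0(t)|\ge\omega_h(t)/2$. The function $(h\circ\gamma_1-h\circ\gamma_0)^2$ has total variation at most $C$. So its sum over $\lfloor n/\log^4n\rfloor$ equispaced points is at most $1+C$. The two Gaussian laws thus have bounded Kullback–Leibler divergence, and Le Cam's two-point argument proves (c). ∎

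## Appendix D. Proof of the Upper Bounds in Theorem 3

The classes are nested up to constants, so it suffices to treat $s=0$ and $s_-<s\le s_+$. Since $\mathcal L\le4B^2$ and $r<1$, events of probability $O(1/n)$ can be ignored.

### D.1 Two Local Bounds

Let $I$ be an interval of length $\ell$ with $3I$ in one piece. Suppose $\sup_I|u|\le m\le\ell$ and $\operatorname{osc}_{3I}g\le W$. Then

$$
\int_Iq^2\le C\times\begin{cases}mW^2,&s\ge0,\\ m^{1+s}W,&0<s\le1,\\ m^2\big(W^2/\ell+W^{2-1/s}\big),&s>1.\end{cases}\tag{12}
$$

Indeed, $\int_I|q|\le\int_I|g(x+m)-g(x-m)|\,dx\le2mW$. Also $|q|\le W$ on $I$, and $|q|\le Cm^s$ if $s\le1$. If $s>1$, Taylor's formula and Markov's inequality for polynomials give $|g'|\le C(W/\delta+\delta^{s-1})$ on $3I$ for every $\delta\le\ell$. Take $\delta=\min(\ell,W^{1/s})$.

Next, on $\Omega_n$ and for $\gamma\in\mathcal C_n\cap\Gamma(R)$, every cell satisfies

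$$
\int_Pq^2\le C\lambda^2\log n.\tag{13}
$$

To see this, let $h$ be $g-g_P$ or $g\circ\kappa-g_P$. By Lemma 1(c) and $\|q\|_*\le C\tau$, we have $|\int_Jh|\le C\lambda\sqrt{|J|}$ for all intervals $J\subset P$. The set $P\cap\{|h|>y\}$ has at most $2M$ components, so its measure is at most $\min(1,C\lambda^2/y^2)$. Integrating against $2y\,dy$ over $[0,2B]$ proves (13).

### D.2 The Risk of $\hat\gamma$

Work on $\Omega_n$, with any $\gamma\in\mathcal C_n\cap\Gamma(R)$. Call a cell *ordinary* if $5P$ lies in one piece and $m_P\le|P|$.

*1. Cells that are not ordinary.* Only $O(\log n)$ cells fail the first condition. By Proposition 2(c), at most $\min(N_\ell,C\ell^{-1/\beta})$ cells of length $\ell$ fail the second. By Lemma 1(a), the total number is $O(\lambda^{-2/(\beta+2)})$ if $s=0$, and $O(\lambda^{-6/(7\beta+2)})$ if $s>s_-$. In these two cases, respectively,

$$
\frac1{\beta+2}<\frac{\beta+2}{6\beta+3}=1-r,\qquad\frac3{7\beta+2}<\frac1{2\beta+1}\le1-r .
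$$

So by (13), these cells contribute $o(\varepsilon^{2r})$ to $\|q\|_2^2$.

*2. Ordinary cells of length $\ell$.* Apply (12) with $W=12\lambda/\sqrt\ell$, and then apply (2). The contribution is at most $CF(\lambda,\ell)$, where $F=\min(F_0,F_s)$ and

$$
F_0=\lambda^2\ell^{3p-2},\qquad F_s=\begin{cases}\lambda\,\ell^{3p(1+s)-3/2},&s_-<s\le1,\\ \lambda^2\ell^{6p-3}+\lambda^{2-1/s}\ell^{6p-2+1/(2s)},&s>1.\end{cases}
$$

*3. Summation.* Put $\ell_*=\lambda^{2/(1+6p\bar s)}\ge\lambda^{2/3}$. The function $F_0$ is a negative power of $\ell$ and equals $\lambda^{2r}$ at $\ell_*$. So the lengths $\ell\ge\ell_*$ contribute $O(\lambda^{2r})$. For $\ell<\ell_*$ there are three cases.

- If $s=0$, then $\ell_*=\lambda^{2/3}$. Using $N_\ell\le C\sqrt\ell/\lambda$ in (2) gives the bound $C\lambda^{1+p}\ell^{(3p-1)/2}$. This is a positive power of $\ell$, and is of order $\lambda^{2r}$ at $\ell_*$.
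- If $s_-<s\le1$, then $F_s$ is a positive power of $\ell$ and equals $\lambda^{2r}$ at $\ell_*$.
- If $s>1$, the same is true of the second term of $F_s$. All cells have $\ell\ge c\lambda^{2/3}$, so the first term sums to $O(\lambda^{4p})=O(\lambda^{2r})$.

All the series are geometric, so $\|q\|_2^2\le C\lambda^{2r}$. This proves the claim for $\hat\gamma$.

### D.3 The Risk of $\tilde\gamma$

*1. Uniform control of the new statistics.* Condition on $Y^{\rm o}$. Fix an admissible $\eta$ and write $H,d,\alpha,y$ without subscripts. Let $\varphi$ be a test function in (3), and let $|b|$ be the Euclidean norm of its coefficients. The hats are $1/d$-Lipschitz and have bounded overlap. So for $\gamma_1,\gamma_2\in\Gamma(R)$,

$$
\|(\varphi\circ\gamma_1)\gamma_1'-(\varphi\circ\gamma_2)\gamma_2'\|_2\le C\sqrt d\,|b|\,\big\{\min(1,\|\gamma_1-\gamma_2\|_\infty/d)+\|\gamma_1'-\gamma_2'\|_\infty\big\}.
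$$

The standard deviation of $T(\gamma_1,\varphi)-T(\gamma_2,\varphi)$ is at most $\sigma\varepsilon$ times the left side. In the metric in braces, $\Gamma(R)$ has bounded diameter, and its entropy at radius $\delta$ is at most $C(d\delta)^{-1/\beta}+C\delta^{-1/(\beta-1)}$. Dudley's entropy integral is therefore at most $Cd^{-1/(2\beta)}\le C\sqrt H$.

Each $T(\gamma,\varphi)$ has standard deviation at most $C\varepsilon\sqrt d\,|b|$, and its mean differs from $\int q\varphi$ by at most $C|b|/n$. There are at most $e^{CH}$ test functions, and $H\ge\log n$. Apply Dudley's bound, Gaussian concentration (Giné and Nickl, 2016, Chapter 2) and a union bound. For large $C_1$, with probability at least $1-1/n$,

$$
\sup_{\gamma\in\Gamma(R)}\Big|T(\gamma,\varphi)-\int q\varphi\Big|\le C_1\varepsilon\sqrt{Hd}\,|b|
$$

for all admissible $\eta$ and all $\varphi$.

From now on we work on the intersection of this event with $\Omega_n$, and all expectations are restricted to it. There $\gamma_0$ satisfies (3). Hence $\tilde\gamma\in\mathcal C_n\cap\Gamma(R)$, and its residual $q$ satisfies

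$$
\Big|\int q\varphi\Big|\le2C_1\varepsilon\sqrt{Hd}\,|b|.\tag{14}
$$

*2. Discarding cells.* Let $K$ be a large power of $\log n$. The series in D.2 are geometric, so ordinary cells with lengths outside $[\lambda^{2/3}/K,K\ell_*]$ contribute at most $CK^{-c}\lambda^{2r}=o(\varepsilon^{2r})$. For each cell length in that range, $F(\lambda,\ell)\le CK\lambda^{2r}$.

Let $1/\rho$ be a much larger power of $\log n$. For each length $\ell$ in the range, discard three families of ordinary cells:

- (i) those with $m_P\le\rho\ell^{3p}$;
- (ii) those with $m_P\ge\ell^{3p}/\rho$;
- (iii) every remaining cell, of level $\eta$ say, whose $10\ell_\eta$-neighborhood is not contained both in an $\eta$-interval and in a piece.

By Proposition 2(c), family (ii) has at most $C\rho/\ell$ members. By Lemma 2, family (iii) has at most $CH_\eta(1+\ell_\eta/\ell)$ members at each level. Here $\eta$ is within a power of $\log n$ of $\ell^{3p}$, and $\ell\le n^{-c}$. So family (iii) has at most $(\log n)^C\ell^{-3/(2\beta+1)}\le\rho/\ell$ members.

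Consequently each family satisfies $\sum m_P^a\le C\rho^{1-2p}\ell^{3ap-1}$ for $1\le a\le2$. This is immediate for (i), and follows from (2) for the others. By (12), the total contribution of the discarded cells is at most $C\rho^{1-2p}K\lambda^{2r}\log n=o(\varepsilon^{2r})$.

Call the remaining cells *retained*. Their levels satisfy $1/n\le\eta\le n^{-c}$ and $\alpha_\eta\ge(\log n)^{-C}$. Since $\ell_\eta/\eta=\eta^{-(\beta-1)/(3\beta)}$, these levels are admissible.

*3. A bound on squared increments.* Fix an admissible $\eta$, and choose $v\in V_\eta$ with $\|v-u\|_\infty\le\eta/8$. Let $J$ be a piece. For $Q\in A(v,J)$, the function $u$ has the sign of $v$ on $3Q$, and $\eta/8\le|u|\le d$ there. So (9) and (14) give

$$
\sum_{Q\in A(v,J)}b_Q|D_Q(g)|\le C\,\frac{\varepsilon d\sqrt H}{\eta}\,|b|,\qquad\text{where}\quad\frac{d^2H}{\eta^2}=\frac{d^2}{\ell_\eta^3}\le\frac{\alpha^3}d .
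$$

Put $\nu_Q=(|D_Q(Y^{\rm o}-g)|-y)_+$, and let $\Xi$ be the sum of $\nu_Q^2$ over all pairs of scale $d$. The variable $D_Q(Y^{\rm o}-g)$ is Gaussian, with mean and standard deviation $O(\varepsilon)$. Its 32nd moment gives $\mathbb E\nu_Q^2\le C\varepsilon^{32}/y^{30}=C\varepsilon^2\alpha^3$. Hence $\mathbb E\,\Xi\le C\varepsilon^2\alpha^3/d$.

Since $b_Q\le|D_Q(g)|+\nu_Q$, the Cauchy–Schwarz inequality gives $|b|^2\le C(\varepsilon^2\alpha^3/d+\Xi)$. Moreover $(|D_Q(g)|-2y)_+\le b_Q+\nu_Q$. Let $A$ be the union of $A(v,J)$ over the pieces, and put $\Delta_Q=|D_Q(g)|/\sqrt d$ and $y'=y/\sqrt d$. We obtain

$$
\mathbb E\sum_{Q\in A}(\Delta_Q-2y')_+^2\le C\varepsilon^2\alpha^3/d^2 .
$$

If $\alpha=1$, use $\Delta^2\le2(\Delta-2y')_+^2+8y'^2$ and $|A|\le1/d$. If $\alpha<1$, then $d\asymp\alpha^2\varepsilon^{2/3}$. In that case use $\Delta^2\le4(\Delta-2y')_+^2+4y'\Delta$ and the total variation bound $\sum\Delta_Q\le C$. This yields

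$$
\mathbb E\sum_{Q\in A}\Delta_Q^2\le\begin{cases}C\varepsilon^2/d^2,&\alpha=1,\\ C\varepsilon^{2/3}\alpha^{-11/10},&\alpha<1.\end{cases}\tag{15}
$$

*4. Summation over levels.* Cover the retained cells of level $\eta$ by the dyadic intervals $I$ of length $d$ that meet them. By (iii), the four pairs of scale $d$ in $5I$ belong to $A$, and $|u|\le4\eta\le d$ on $I$. The oscillation $W_I$ of $g$ on $3I$ is at most the sum of the four corresponding $\Delta_Q$. So (15) also bounds $\mathbb E\sum_IW_I^2$, and $\sum_IW_I\le C$.

Suppose $\alpha=1$, so that $\eta\asymp d^{3p}$ and $d\ge\varepsilon^{2/3}/2$. Jensen's inequality gives $\mathbb E\sum_IW_I^a\le Cd^{-1}(\varepsilon/\sqrt d)^a$ for $1\le a\le2$. By (12), the expected contribution of this level is at most $CF(\varepsilon,d)$. Each $d$ arises from boundedly many levels. So the summation in D.2, with $\varepsilon$ in place of $\lambda$, gives $O(\varepsilon^{2r})$.

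Suppose $\alpha<1$, so that $\eta=\alpha^{3p}\varepsilon^{2p}$. If $s=0$, then (12) and (15) give the bound $C\varepsilon^{2p+2/3}\alpha^{3p-11/10}$. This sums to $O(\varepsilon^{2r})$ because $3p\ge6/5$.

If instead $s>s_-$, put $s'=\min(s,1)$. Then (12) gives the bound $C\eta^{1+s'}$, which sums to $O(\varepsilon^{2p(1+s')})$. For $s\ge1$ this is $O(\varepsilon^{2r})$ because $r\le2p$. For $s<1$ we have $\varepsilon^{2p(1+s)}=F_s(\varepsilon,\varepsilon^{2/3})\le\varepsilon^{2r}$.

Therefore $\mathbb E\,\mathcal L(\tilde\gamma)\le Cn^{-r}$. ∎

## Appendix E. Proof of the Lower Bound in Theorem 3

We use Assouad's hypercube method (see Tsybakov, 2009) with a random template.

### E.1 A Bound for Gaussian Mixtures

**Lemma 3 (Mixtures).** *Let $U$ be a random variable, and let $\mu_0(U)$ and $\mu_1(U)$ be vectors of norm at most 1. For $j=0,1$, let $\mathbb P_j$ be the law of $\mu_j(U)$ plus an independent standard Gaussian vector. Put $\Delta=\mu_1-\mu_0$ and $\mu_a=\mu_0+a\Delta$. Let primes denote evaluation at an independent copy of $U$. Then*

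$$
\chi^2(\mathbb P_1\|\mathbb P_0)\le C\,\mathbb E\Big[|\langle\Delta,\Delta'\rangle|+\sup_{a,b\in[0,1]}|\langle\Delta,\mu_b'\rangle\langle\mu_a,\Delta'\rangle|\Big].
$$

*Proof.* Let $L_j(z)=\mathbb E\exp(\langle\mu_j,z\rangle-|\mu_j|^2/2)$ be the densities with respect to standard Gaussian measure, and take all norms under that measure. Jensen's inequality gives $\|1/L_0\|_2^2\le e^3$. Hence $\chi^2\le e^{3/2}\|L_1-L_0\|_4^2$.

Nelson's (1973) hypercontractive inequality states that the Gaussian noise operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. This operator sends the density $\tilde L_j$ built from $\sqrt3\,\mu_j$ to $L_j$. Therefore

$$
\|L_1-L_0\|_4^2\le\|\tilde L_1-\tilde L_0\|_2^2=\mathbb E\int_0^1\!\!\int_0^1\partial_a\partial_b\,e^{3\langle\mu_a,\mu_b'\rangle}\,da\,db .
$$

Computing the derivative gives the result. ∎

### E.2 The Range $s_-\le s\le s_+$

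*1. Parameters.* For a small constant $c_0$, set

$$
H=\big\lceil n^{3/(6\beta s+2\beta+1)}\big\rceil,\quad\eta=H^{-\beta},\quad N=H\big\lceil H^{(2\beta-2)/3}\big\rceil,\quad\ell=1/N,\quad w=c_0\eta^s .
$$

Then $n\eta\ge1$ and $\eta/\ell\to0$. With constants independent of $c_0$,

$$
nw^2\ell\asymp c_0^2,\qquad\frac NH\Big(\frac\eta\ell\Big)^2\asymp1,\qquad Nw\le Cc_0 .\tag{16}
$$

The last inequality uses $s\ge s_-$.

*2. Warps.* Take a smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[1/3,2/3]$. For $\theta\in\{0,1\}^H$, put

$$
\gamma_\theta(t)=t+a_0\eta\sum_{j=1}^H\theta_j\,\phi(Ht-j+1).
$$

Since $\|\gamma_\theta-\mathrm{id}\|_{C^\beta}\le Ca_0$, a small fixed $a_0\le1$ puts all these warps in $\Gamma(R)$. Call $((j-1)/H,j/H]$ the $j$th *block*.

*3. Templates.* Let $G$ be smooth and nondecreasing, with $G=0$ on $(-\infty,0]$ and $G=1$ on $[1,\infty)$. Let $U_1,\dots,U_N$ be independent, with $U_k$ uniform on the middle third of $I_k=((k-1)\ell,k\ell]$. Put

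$$
g(x)=w\sum_{k=1}^NG\Big(\frac{x-U_k}\eta\Big).
$$

Then $0\le g\le Cc_0$, and the $s$-Hölder norm of $g$ is at most $Cc_0$. For $s\le1$ this follows from (16) and the bound $|g(x)-g(y)|\le Cw\min(|x-y|/\eta,\,1+N|x-y|)$. For $s>1$ it holds because $g'$ is a sum of disjoint rescaled bumps. So for small $c_0$, the template lies in $\mathcal G_s$ with norm at most $B/2$.

*4. One step.* Let $\theta$ and $\theta'$ differ only in coordinate $j$. Since $\eta/\ell\to0$, the means of the observations $X_i,Y_i$ with $i/n\in I_k$ depend on the template only through $U_k$. These groups of observations are therefore independent across $k$. Outside block $j$, their laws agree under $\theta$ and $\theta'$.

For $I_k$ inside block $j$, subtract $(k-1)w$ from the observations and divide by $\sigma$. The mean vectors then have entries in $[0,w/\sigma]$ and squared norm at most $Cc_0^2\le1$. Their difference $\Delta$ is supported on the $O(n\eta)$ indices with $|i/n-U_k|\le2\eta$.

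Each inner product in Lemma 3 is thus at most $Cn\eta w^2\le Cc_0^2\eta/\ell$ in absolute value. Moreover, $\langle\Delta,\Delta'\rangle=0$ unless $|U_k-U_k'|\le4\eta$, an event of probability $O(\eta/\ell)$. So the $\chi^2$ divergence for this group, and hence its Kullback–Leibler divergence, is at most $Cc_0^2(\eta/\ell)^2$.

*5. One block.* Fix $I_k$ in the middle third of block $j$, and consider the joint law of $U_k$ and all the data. Given $U_k$, the $k$th group contributes divergence at most $Cn\eta w^2\le Cc_0^2$. By Step 4 and (16), the other groups together contribute at most $Cc_0^2$. For small $c_0$, Pinsker's inequality shows that the joint laws under $\theta$ and $\theta'$ are within total variation distance $1/2$.

*6. The loss.* Clipping $g$ to the range $[(k-1)w,kw]$ gives $g_{[k]}(x)=(k-1)w+wG((x-U_k)/\eta)$. On $I_k$, the function $g\circ\gamma_\theta$ already lies in this range. So for any estimator $\check\gamma$,

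$$
\int_{I_k}(g\circ\check\gamma-g\circ\gamma_\theta)^2\ge\mathcal L_k(\theta):=\int_{I_k}(g_{[k]}\circ\check\gamma-g_{[k]}\circ\gamma_\theta)^2 .
$$

The right side is a function of $U_k$ and the data only.

On $I_k$, the two warps are $t$ and $t+a_0\eta$. The triangle inequality therefore gives

$$
\mathcal L_k(\theta)+\mathcal L_k(\theta')\ge\tfrac12w^2\eta\int_{\mathbb R}\big(G(z+a_0)-G(z)\big)^2dz=cw^2\eta .
$$

By Step 5, $\mathbb E_\theta\mathcal L_k(\theta)+\mathbb E_{\theta'}\mathcal L_k(\theta')\ge cw^2\eta/2$. Average over $\theta$, and sum over the intervals $I_k$ lying in middle thirds of blocks, of which there are at least $N/4$. The Bayes risk is then at least

$$
cNw^2\eta\asymp\frac{N^2\eta}n\asymp\frac{H^{(\beta+2)/3}}n\asymp n^{-r(s)} .
$$

### E.3 The Remaining Cases

For $s<s_-$, use the construction for $s_-$, whose templates also lie in $\mathcal G_s$.

For $s>s_+$, take $g(x)=c_0x$ and the same warps, with $H=\lceil n^{1/(2\beta+1)}\rceil$ and $\eta=H^{-\beta}$. Neighboring hypotheses have divergence at most $Cc_0^2n\eta^2/H\le Cc_0^2$. Their signals are at squared distance at least $c\eta^2/H$ on the block where they differ. Summing over blocks gives risk at least $c\eta^2\asymp n^{-2p}$.

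Finally, for fixed $n$ and a fixed estimator, the risk is continuous in $g$ with respect to the sup norm. Adding $\delta x$ to the templates and letting $\delta\downarrow0$ shows that all the lower bounds hold over strictly increasing smooth templates. ∎
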